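# Convex Learning: Generalization Without Full Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization in dimension $d$ when the $n$ data points are only $k$-wise independent. For Lipschitz losses, the best possible excess risk is $1/\sqrt n+\min\{n^{-1/4},\,k^{-1/2},\,\sqrt{d/(kn)}\}$, up to constants and a factor $\sqrt{\log n}$ in the last term. If the losses are $L$-smooth, $(L/n)^{1/3}$ joins the minimum. In particular, the classical $1/\sqrt n$ rate requires independence of order about $\min\{d,n\}$, and this order suffices.

**Keywords:** Stochastic Convex Optimization, Generalization, Limited Independence

## 1. Introduction

Convex learning has the unusual property that the amount of data it needs does not grow with the number of parameters. Suppose we are given a convex Lipschitz loss $f(w;z)$ on a bounded convex set $\mathcal W\subset\mathbb R^d$, and a sample $S=(z_1,\dots,z_n)$ whose points have distribution $\mathcal D$. The empirical risk, population risk and excess risk are
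$$\ell(w;S)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad F(w)=E_{z\sim\mathcal D}f(w;z),\qquad \mathcal E(w)=F(w)-\min_{\mathcal W}F .$$
When the points are independent, one pass of stochastic gradient descent (SGD) returns a point $\widehat w$ with
$$E\,\mathcal E(\widehat w)=O(1/\sqrt n) \tag{1}$$
in every dimension (Nemirovski et al., 2009).

This is also the rate for estimating the mean of a bounded random vector. For the mean, however, the proof is a variance calculation that needs only *pairs* of points to be independent. The usual proofs of Eq. (1) need much more: a point must be independent of an iterate computed from many other points. This leads to our question: *how much independence does convex learning actually need?*

**The independence assumption.** A sample is $k$-wise independent if any $k$ of its points are independent. Such samples arise when records are drawn from a large database using a hash function, as is common when randomness or memory is scarce. For example, evaluating a random polynomial of degree less than $k$ at $n$ elements of a finite field gives $n$ indices that are $k$-wise independent. Any $k$ of these indices determine all the others, so the dependence does not fade with time.

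**Problem Statement.** We want the smallest excess risk that any learner can guarantee over all $k$-wise independent samples, as a function of $n$, $k$, $d$ and the smoothness of the loss. For $k=n$ it is $1/\sqrt n$. For smaller $k$, one can discard all but $k$ points and obtain $1/\sqrt k$. The problem is to determine what the other $n-k$ points are worth.

### 1.1 Literature Review

Dimension-free guarantees for convex learning come from martingale arguments (Nemirovski et al., 2009) or from stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009; Hardt et al., 2016; Bassily et al., 2020). Both use joint independence of the points that are processed. An arbitrary empirical minimizer has no dimension-free guarantee (Shalev-Shwartz et al., 2009; Feldman, 2016). Its excess risk is $\tilde O(d/n+1/\sqrt n)$ (Carmon et al., 2024).

Our starting point is Hendrickx and Olshevsky (2024). Building on Devolder et al. (2014), they regard gradient descent on one objective as an inexact run on another. This allows every data point to change at once. They control the resulting gradient error by chaining, which uses sub-Gaussian tails, and obtain a bound of order $\sqrt{d/n}$.

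Also close is Amir et al. (2022), who show that the empirical and population trajectories of gradient descent stay near each other. They assume independent data, but the $n^{-1/4}$ upper bound below is essentially their comparison, together with the observation that it needs only second moments.

Work on dependent data has concentrated on mixing processes (Mohri and Rostamizadeh, 2010; Duchi et al., 2012), or on independent samples of which a small part is corrupted (Gao et al., 2025). Neither model covers the polynomial example above.

Limited independence is well understood for single sums (Chor and Goldreich, 1989; Bellare and Rompel, 1994). It has also been studied for halfspaces (Diakonikolas et al., 2010) and for products of bounded functions (Gopalan et al., 2015; Haramaty et al., 2018). We know of no earlier study of the minimax risk of convex learning in this model, and of no lower bound for it beyond the classical $1/\sqrt n$.

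| Work | Independence | Error bound | Minimax optimal |
|---|---|---|---|
| Nemirovski et al. (2009) | full | $1/\sqrt n$ | Yes |
| The same, run on $k$ points | $k$-wise | $1/\sqrt k$ | Not in general |
| Hendrickx and Olshevsky (2024), smooth losses | full | $\sqrt{d/n}$ | No |
| Carmon et al. (2024) | full | $\tilde O(d/n+1/\sqrt n)$ | Not in general |
| **This paper** | $k$-wise, any $k\ge2$ | $\frac1{\sqrt n}+\min\big\{\frac1{n^{1/4}},(\frac Ln)^{1/3},\frac1{\sqrt k},\sqrt{\frac d{kn}}\big\}$ | Within $\sqrt{\log n}$ |

*Table 1: Guarantees for convex learning and the independence they assume.*

### 1.2 Our Contribution

*We determine the minimax excess risk for every sample size, order of independence, dimension and smoothness constant.* The answer has four regimes beyond the classical one. Our bounds match up to constants in three of them, once the dimension is large enough, and up to $\sqrt{\log n}$ in the fourth.

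The upper bounds rest on the inexact-gradient viewpoint, but chaining is not available to us. Its main replacement is a pseudorandomness result. We add Gaussian noise to gradient descent and run it on a random half of the data. If the run extracts at most a small multiple of $k$ nats from an independent sample, then its trajectory has nearly the same law on every $k$-wise independent sample. This holds even though the same points are reused at every step.

The lower bound applies to all learners. It also shows that robustness to dependence has a price: in high dimension, *every* learner that attains Eq. (1) on independent data has constant excess risk on some $\Omega(n)$-wise independent sample.

## 2. Our Main Result

This section states the theorem and proves its upper bound, apart from one lemma that occupies Section 3. The lower bound is proved in Section 4.

### 2.1 Problem Settings and Statement

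Let $2\le k\le n$. A *$k$-wise independent sample from $\mathcal D$* is a random tuple $(z_1,\dots,z_n)$ in which every $k$ coordinates have joint law $\mathcal D^k$. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$.

**Assumption 1.** *The set $\mathcal W$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. The loss $f$ is jointly measurable. For every $z$, the function $f(\cdot;z)$ is convex and differentiable on $\mathbb R^d$, with $f(0;z)=0$ and $\|\nabla f(\cdot;z)\|\le1$. Its gradient is $L$-Lipschitz, where $L\in(0,\infty]$.*

The value $L=\infty$ imposes no smoothness. It also covers nondifferentiable Lipschitz losses, which are uniform limits of their Moreau envelopes. For a gradient bound $B$ and a radius $r$, replace $L$ by $Lr/B$ and multiply all errors by $Br$.

A learner is a possibly randomized map from samples to $\mathcal W$. It knows $\mathcal W$, $f$, $n$ and $k$, but neither $\mathcal D$ nor the joint law of the sample. It *achieves* $\epsilon$ if $\Pr(\mathcal E(\widehat w)\le\epsilon)\ge2/3$ for every $\mathcal D$ and every $k$-wise independent sample from $\mathcal D$. Let $\epsilon^*(n,k,d,L)$ be the infimum of the values $\epsilon$ that can be achieved on every problem $(\mathcal W,f)$ satisfying Assumption 1.

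**Theorem 2.** *Define*
$$\Psi(x)=\min\left\{\frac1{n^{1/4}},\ \Big(\frac Ln\Big)^{1/3},\ \frac1{\sqrt k},\ \sqrt{\frac{x}{kn}}\right\}.$$
*For all $2\le k\le n$, $d\ge1$ and $L\in(0,\infty]$,*
$$\frac1{\sqrt n}+\Psi\Big(\frac d{\log n}\Big)\ \lesssim\ \epsilon^*(n,k,d,L)\ \lesssim\ \frac1{\sqrt n}+\Psi(d).$$

To read the theorem, suppose first that $d\ge n\log n$, so that the two sides agree. Without smoothness the rate is $\min\{n^{-1/4},k^{-1/2}\}$. Pairwise independent data therefore suffice for dimension-free learning, at a cost of $\Theta(\epsilon^{-4})$ points. Raising $k$ from $2$ to $\sqrt n$ gains only a constant factor. Beyond $\sqrt n$, it is optimal to discard all but $k$ points. For $L=1$ the same picture holds with the rate $n^{-1/3}$ and the threshold $n^{2/3}$.

In lower dimension, the last term shows that independence can be traded against sample size, since only the product $kn$ enters it. The rate $1/\sqrt n$ is restored when $k\gtrsim\min\{d,n\}$. For $L\geq1$ it cannot be restored unless $k\gtrsim\min\{d/\log n,\,n\}$.

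### 2.2 Proof of the upper bound

We begin with a lemma on exact and inexact runs of projected gradient descent. Part (a) is standard. Part (b) is the recursion used by Bassily et al. (2020) and Amir et al. (2022). We write $\Pi$ for the projection onto $\mathcal W$, and a hat denotes the average of the iterates numbered $0,\dots,T-1$.

**Lemma 3.** *Let $h$ be convex and differentiable with $\|\nabla h\|\le G$. Let $\xi_t$ be independent standard Gaussian vectors and let $\sigma\ge0$. Starting from a fixed $w_0=v_0\in\mathcal W$, set*
$$w_{t+1}=\Pi\big(w_t-\alpha[\nabla h(w_t)+\sigma\xi_t]\big),\qquad v_{t+1}=\Pi\big(v_t-\alpha[\nabla h(v_t)+p_t+\sigma\xi_t]\big),$$
*where the perturbations $p_t$ are arbitrary subject to $\|\nabla h(v_t)+p_t\|\le G$. Then:*

*(a) For every $u\in\mathcal W$, $\ E\,h(\widehat w)-h(u)\le \frac2{\alpha T}+\frac\alpha2(G^2+d\sigma^2)$.*

*(b) $\|\widehat w-\widehat v\|\le2\alpha\sum_{t<T}\|p_t\|+2\alpha G\sqrt T$.*

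**Proof.** Since $\Pi$ is nonexpansive and $h$ is convex,
$$E\|w_{t+1}-u\|^2\le E\|w_t-u\|^2-2\alpha E[h(w_t)-h(u)]+\alpha^2(G^2+d\sigma^2).$$
Summing over $t$, and using $\|w_0-u\|\le2$ and Jensen's inequality, gives (a).

For (b), let $\delta_t=w_t-v_t$ and $g_t=\nabla h(w_t)-\nabla h(v_t)-p_t$. Then $\|g_t\|\le2G$, and monotonicity of $\nabla h$ gives $\langle g_t,\delta_t\rangle\ge-\|p_t\|\|\delta_t\|$. The noise cancels between the two runs, so
$$\|\delta_{t+1}\|^2\le\|\delta_t-\alpha g_t\|^2\le\|\delta_t\|^2+2\alpha\|p_t\|\|\delta_t\|+4\alpha^2G^2 .$$
Thus $\Delta=\max_{t\le T}\|\delta_t\|$ satisfies $\Delta^2\le2\alpha\Delta\sum_{t<T}\|p_t\|+4\alpha^2G^2T$, which implies (b). ∎

With pairwise independence we have, at every *fixed* $w$,
$$E\|\nabla\ell(w;S)-\nabla F(w)\|^2\le1/n. \tag{2}$$
To use Eq. (2), we let the population run be the inexact one. The perturbations are then evaluated only at deterministic points.

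**Proposition 4.** *Let $S$ be pairwise independent and let $0<H\le\sqrt n$. Run noiseless projected gradient descent on $\ell(\cdot;S)$ with $T=n$ and $\alpha=H/n$. Then*
$$E\,\mathcal E(\widehat w)\le\min\left\{\frac3H+\frac{4H}{\sqrt n},\ \ \frac6H+\frac2{\sqrt n}+\frac{8LH^2}n\right\}.$$

**Proof.** Let $v_t$ be the deterministic run on $F$ with the same parameters. It is an inexact run on $h=\ell(\cdot;S)$ with $p_t=\nabla F(v_t)-\nabla\ell(v_t;S)$. Lemma 3(b), Eq. (2) and Minkowski's inequality give
$$E\|\widehat w-\widehat v\|^2\le16H^2/n .$$
Applying Lemma 3(a) to each objective gives $\mathcal E(\widehat v)\le3/H$ and $\ell(\widehat w;S)-\ell(\widehat v;S)\le3/H$. The first bound follows because $F$ is $1$-Lipschitz.

For the second, smoothness of $F$ and then convexity of $\ell(\cdot;S)$ give
$$\begin{aligned}F(\widehat w)-F(\widehat v)&\le\langle\nabla F(\widehat v),\widehat w-\widehat v\rangle+\tfrac L2\|\widehat w-\widehat v\|^2\\&\le\ell(\widehat w;S)-\ell(\widehat v;S)+2\|\nabla F(\widehat v)-\nabla\ell(\widehat v;S)\|+\tfrac L2\|\widehat w-\widehat v\|^2 .\end{aligned}$$
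Take expectations and apply Eq. (2) at the deterministic point $\widehat v$. ∎

The term $\sqrt{d/(kn)}$ needs a different algorithm, which has a parameter $J>0$. Draw fair bits $b_1,\dots,b_n\in\{0,1\}$, independent of each other and of $S$. Put $X_j=(b_j,z_j)$, $X=(X_1,\dots,X_n)$ and
$$h_X(w)=\frac2n\sum_{j=1}^nb_jf(w;z_j).$$
The algorithm returns the average $\widehat w$ of the iterates
$$w_{t+1}=\Pi\big(w_t-\alpha[\nabla h_X(w_t)+\sigma\xi_t]\big), \tag{3}$$
with
$$T=n^2,\qquad \sigma^2=\frac{8n}J,\qquad \alpha=\frac HT,\qquad H=\sqrt{\frac n{1+d/J}} .$$
We first analyze it on independent data.

**Proposition 5.** *If $S\sim\mathcal D^n$, the output of Eq. (3) satisfies $E\,\mathcal E(\widehat w)\le28\sqrt{(1+d/J)/n}$.*

**Proof.** Let $w^*$ minimize $F$ over $\mathcal W$, and note that $Eh_X(w^*)=F(w^*)$. Lemma 3(a) with $G=2$, applied conditionally on $X$, gives
$$E\,h_X(\widehat w)-F(w^*)\le\frac2H+\frac{2H}{n^2}+\frac{4Hd}{nJ}.$$
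Let $\widehat w^{(j)}$ be the output when $X_j$ is replaced by an independent copy and the noise is kept. This is an inexact run on $h_X$ with $\|p_t\|\le4/n$, so Lemma 3(b) gives $\|\widehat w-\widehat w^{(j)}\|\le12H/n$. Since $\widehat w^{(j)}$ is independent of $X_j$ and has the law of $\widehat w$,
$$E[F(\widehat w)-h_X(\widehat w)]=\frac2n\sum_jE\big[b_j\big(f(\widehat w^{(j)};z_j)-f(\widehat w;z_j)\big)\big]\le\frac{24H}n .$$
The two bounds add up to at most $2/H+26H(1+d/J)/n=28/H$. ∎

The next lemma carries this guarantee over to dependent data. Its proof is the subject of Section 3.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. If $J=c_0k$, then the law of the trajectory (3) on any $k$-wise independent sample from $\mathcal D$ is within total variation distance $1/6$ of its law on $S\sim\mathcal D^n$.*

**Proof of the upper bound in Theorem 2.** The learner uses whichever of the following four methods has the best guarantee.

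1. Proposition 4 with $H=n^{1/4}$ gives expected excess risk at most $7n^{-1/4}$.
2. For finite $L$, Proposition 4 with $H=\min\{(n/L)^{1/3},\sqrt n\}$ gives expected excess risk at most $14(L/n)^{1/3}+16/\sqrt n$.
3. One pass of SGD over $z_1,\dots,z_k$, which are independent, gives expected excess risk $O(1/\sqrt k)$.
4. Run Eq. (3) with $J=c_0k$. By Proposition 5 and Markov's inequality, on independent data $\mathcal E(\widehat w)\le168\sqrt{(1+d/J)/n}$ with probability at least $5/6$. By Lemma 6, the same event has probability at least $2/3$ on $k$-wise independent data.

In the first three cases, Markov's inequality gives probability $2/3$ at the cost of a factor of three. ∎

## 3. Limited independence fools noisy gradient descent

We now prove Lemma 6. The difficulty is that every iterate depends on about half of the sample, and in a nonlinear way. However, the *likelihood* of a fixed trajectory depends on the data only through a single vector-valued sum. The first subsection controls the characteristic function of such sums. The second passes from characteristic functions to likelihoods.

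### 3.1 Characteristic Functions of Subsampled Sums

We need a standard moment estimate. Let $l$ be even. Let $W$ be a sum of $l$-wise independent centered variables, each bounded by $A$ in absolute value, whose variances add up to at most $V$. Then for every $s>0$,
$$E\,W^l\le l!\,s^{-l}\exp\big(s^2e^{sA}V/2\big). \tag{4}$$
Indeed, $EW^l$ does not change if the summands are made fully independent. In that case we use $(sW)^l/l!\le\cosh(sW)$, together with $Ee^{\pm sZ}\le1+\frac12s^2e^{sA}EZ^2$ for each summand $Z$.

The next lemma is where the bits $b_j$ are needed. Its error bound is exponentially small at *all* frequencies. The split into small and large variance is borrowed from the analysis of product tests (Gopalan et al., 2015; see also Haramaty et al., 2018).

**Lemma 7.** *There are absolute constants $C,c>0$ with the following property. Let $(z_j)$ be a $k$-wise independent sample from $\mathcal D$, let $(z_j')\sim\mathcal D^n$, and let $(b_j)$ be independent fair bits, independent of both. For every measurable real function $\psi$,*
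$$\Big|E\,e^{\mathrm i\sum_jb_j\psi(z_j)}-E\,e^{\mathrm i\sum_jb_j\psi(z'_j)}\Big|\le Ce^{-2ck}.$$

**Proof.** We may assume that $k$ is even. Reducing modulo $2\pi$, we may also assume that $|\psi|\le\pi$. Let $\theta(z)=\sin^2(\psi(z)/2)$, so that $\psi^2\le\pi^2\theta$. Put $V=nE\theta(z)$ and $\lambda=e^{-10}/20$.

Suppose first that $V\le\lambda k$. Let $W=\sum_j(b_j\psi(z_j)-E\psi/2)$. Its summands are bounded by $5$, and their variances add up to at most $5V$. Eq. (4) with $l=k$ and $s=2$ gives
$$EW^k/k!\le2^{-k}\exp(10e^{10}V)\le(\sqrt e/2)^k .$$
The Taylor polynomial of $e^{\mathrm iW}$ of degree $k-1$ has the same expectation for both samples, and its error is at most $W^k/k!$. Hence the difference in the lemma is at most $2(\sqrt e/2)^k$.

Suppose now that $V>\lambda k$. We show that both expectations are small. Averaging over the bits,
$$\Big|E\,e^{\mathrm i\sum_jb_j\psi(z_j)}\Big|\le E\prod_j\sqrt{1-\theta(z_j)}\le e^{-V/4}+\Pr\Big(\sum_j\theta(z_j)\le V/2\Big).$$
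Let $l$ be the largest even integer not exceeding $\lambda k/256$. We claim that the last probability is at most $2^{-l}$, which is trivial if $l=0$. Otherwise, apply Eq. (4) to $W=\sum_j\theta(z_j)-V$ with $A=1$ and $s=\sqrt{l/V}\le1$. This gives $EW^l\le(16lV)^{l/2}$, so the probability is at most $(64l/V)^{l/2}\le2^{-l}$.

The same argument applies to $(z_j')$. In this case the difference is therefore at most $2(e^{-\lambda k/4}+2^{-l})$. ∎

### 3.2 Application to the Trajectory

Define the *transcript* $a=(a_0,\dots,a_{T-1})\in\mathbb R^{Td}$ by
$$a_t=Y_t+\xi_t,\qquad Y_t=\nabla h_X(w_t)/\sigma .$$
Since $w_{t+1}=\Pi(w_t-\alpha\sigma a_t)$, the iterate $w_t$ is a fixed function of $a_{<t}$. It is therefore enough to compare the laws of transcripts. Given $X$, the transcript has density
$$p(a\mid X)=(2\pi)^{-Td/2}e^{-\|a-Y\|^2/2},\qquad Y=(Y_t)_{t<T}=\sum_jb_j\Phi_a(z_j), \tag{5}$$
where $\Phi_a(z)=\frac2{n\sigma}(\nabla f(w_t;z))_{t<T}$.

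Let $p(a)$ be the marginal density of the transcript for independent data, and $q(a)$ the one for the given $k$-wise independent data. We use the subscript $0$ for probabilities and expectations under independent data. Define $\bar Y=\bar Y(a)$ by $\bar Y_t=E_0[Y_t\mid a_{\le t}]$, and set
$$U(a,X)=\log\frac{p(a\mid X)}{p(a)}+\frac12\|Y-\bar Y\|^2 .$$
The terms quadratic in $Y$ cancel. For fixed $a$, the quantity $U$ is thus an *affine* function of $Y$. Our first step is to show that it is usually small.

**Lemma 8.** $E_0\max\{U,0\}\le2J+1$.

**Proof.** All information quantities refer to independent data. Changing one $X_j$ moves the conditional mean of each $a_t$ by at most $4/(n\sigma)$. By the chain rule, the two transcript laws then have Kullback–Leibler divergence at most $8T/(n\sigma)^2=J/n$. Convexity of the divergence gives $I(X_j;a\mid X_{-j})\le J/n$. Since the $X_j$ are independent,
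$$I(X;a)=\sum_jI(X_j;a\mid X_{<j})\le\sum_jI(X_j;a\mid X_{-j})\le J .$$

The first term of $U$ has mean $I(X;a)$. Its negative part has mean at most $\sup_{x>0} x\log(1/x)<1$. Its positive part therefore has mean at most $J+1$.

For the second term we use the identity of Guo et al. (2005). If $Z$ is a square-integrable random vector and $\xi$ is an independent standard Gaussian vector, then
$$I(Z;Z+\xi)=\frac12\int_0^1E\big\|Z-E[Z\mid\sqrt sZ+\xi]\big\|^2\,ds,$$
and the integrand is nonincreasing in $s$. We apply this to $Z=Y_t$, conditionally on $a_{<t}$. Given $a_{<t}$, the vector $Y_t$ is a function of $X$, so
$$\tfrac12E_0\|Y_t-\bar Y_t\|^2\le I(Y_t;a_t\mid a_{<t})\le I(X;a_t\mid a_{<t}).$$
Summing over $t$ gives $\frac12E_0\|Y-\bar Y\|^2\le I(X;a)\le J$. ∎

Our second step is to bound the likelihood ratio from below by a function to which Lemma 7 applies.

**Lemma 9.** *For every $M>0$,*
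$$\mathrm{TV}(p,q)\le\frac{2J+1}M+Ce^{M-2ck}.$$

**Proof.** Fix $a$ and define
$$\Gamma(X)=\exp\Big(M-|U-M|-\tfrac12\|Y-\bar Y\|^2\Big).$$
Then $0\le\Gamma(X)\le p(a\mid X)/p(a)$, with equality on the right whenever $U\le M$.

Let $\eta$ be a standard Cauchy variable and $\omega$ an independent standard Gaussian vector in $\mathbb R^{Td}$. Their characteristic functions are $e^{-|t|}$ and $e^{-\|y\|^2/2}$, so
$$\Gamma(X)=e^M\,E_{\eta,\omega}\exp\big(\mathrm i\eta(U-M)+\mathrm i\langle\omega,Y-\bar Y\rangle\big).$$
For fixed $\eta$ and $\omega$, the phase is affine in $Y$. By Eq. (5), it equals a constant plus $\sum_jb_j\psi(z_j)$ for some real function $\psi$. Lemma 7 thus shows that the averages of $\Gamma$ under the two laws of $X$ differ by at most $Ce^{M-2ck}$.

With $a$ still fixed, and averaging over $X$ only, we obtain
$$q(a)\ge p(a)\,E\,\Gamma\ge E_0\big[p(a\mid X)\mathbf 1\{U\le M\}\big]-p(a)\,Ce^{M-2ck}.$$
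Consequently,
$$\max\{p(a)-q(a),0\}\le E_0\big[p(a\mid X)\mathbf 1\{U>M\}\big]+p(a)\,Ce^{M-2ck}.$$
Integrating over $a$ gives $\mathrm{TV}(p,q)\le\Pr_0(U>M)+Ce^{M-2ck}$. Lemma 8 and Markov's inequality finish the proof. ∎

**Proof of Lemma 6.** Choose an absolute constant $k_0$ such that $1/(ck)+Ce^{-ck}\le1/12$ for all $k\ge k_0$. Let $c_0=\min\{c/24,\,1/(9k_0)\}$. If $k\ge k_0$, Lemma 9 with $M=ck$ gives
$$\mathrm{TV}(p,q)\le 2c_0/c+1/12\le1/6 .$$

If $k<k_0$, we use only pairwise independence. Let $r$ be the transcript density when $\nabla h_X$ is replaced by $\nabla F$. At every fixed $w$ we have $E\|\nabla h_X(w)-\nabla F(w)\|^2\le2/n$. Under $r$, the iterates do not depend on $X$. Convexity and the chain rule therefore give
$$\mathrm{KL}(r\,\|\,q)\le E\,\mathrm{KL}\big(r\,\|\,p(\cdot\mid X)\big)\le\frac T{2\sigma^2}\cdot\frac2n=\frac J8 .$$
The same bound holds with $p$ in place of $q$. By Pinsker's inequality, $\mathrm{TV}(p,q)\le\sqrt J/2\le\sqrt{c_0k_0}/2\le1/6$. ∎

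## 4. Inevitability of the Slower Rates

We now show that accuracy on independent data forces a learner to fail on some $k$-wise independent sample. A parameter $m$ describes the tradeoff.

**Proposition 10.** *There is an absolute constant $C_1\ge200$ with the following property. Let $k\ge2$, and let $m\ge1$ be a real number with*
$$C_1mk\le n,\qquad C_1mk\log n\le d .$$
*Then there is a problem satisfying Assumption 1 on which the following holds. Suppose that, for every $\mathcal D$, a learner given $S\sim\mathcal D^n$ has $\mathcal E(\widehat w)\le\frac1{15}\sqrt{m/n}$ with probability at least $2/3$. Then on some $k$-wise independent sample, with probability greater than $1/2$, the same learner has*
$$\mathcal E(\widehat w)\ge\frac1{100}\min\Big\{\frac1{\sqrt m},\frac Lm\Big\}-\sqrt{\frac mn}. \tag{6}$$

For example, take $L=1$ and $n$ large. A learner that attains Eq. (1), such as SGD, meets the hypothesis with a constant $m$. It therefore has constant excess risk on a pairwise independent sample in dimension $O(\log n)$. It also has constant excess risk on an $\Omega(n)$-wise independent sample in dimension $O(n\log n)$.

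The proof combines three ideas.

- An accurate estimate of a mean must be correlated with the sampling noise. This is the fingerprinting phenomenon (Bun et al., 2014; Dwork et al., 2015).
- A convex loss can penalize a direction that no training point reveals (Shalev-Shwartz et al., 2009; Feldman, 2016; Hendrickx and Olshevsky, 2024).
- Under $k$-wise independence, the sampling noise can be confined to a short list of directions, so that the hidden direction can be made to coincide with the noise.

The next lemma supplies the third ingredient. It combines soft covering (Wyner, 1975) with a correction of low-order marginals in the spirit of Alon et al. (2003).

Let $P$ be a distribution with full support on a finite set $\Omega$. Let $(R,\omega)$ be a random pair with $\omega\sim P^n$. We call $R$ the *seed*. For $I\subset[n]$ with $|I|=k$, define
$$\Lambda_I(R,\omega)=\Pr(\omega_I\mid R)/P^k(\omega_I).$$
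In the *planted experiment*, we draw a list $\mathcal R=(R^1,\dots,R^N)$ of independent seeds and a uniform index $\nu^*\in[N]$. We then draw $\omega$ from its conditional law given the seed $R^{\nu^*}$.

**Lemma 11.** *Suppose that $E\Lambda_I(R,\omega)\le K$ for every $I$ of size $k$. Put $M=100n^kK$ and $\delta=(3n)^{-k}/9$, and let*
$$N\ge M^2\delta^{-2}\log(200\,n^k|\Omega|^k).$$
*Then each list $\mathcal R$ can be assigned a $k$-wise independent law $Q_{\mathcal R}$ on $\Omega^n$, with marginals $P$, such that for every measurable $\varphi(\mathcal R,\omega)\in[0,1]$,*
$$E_{\mathcal R}E_{\omega\sim Q_{\mathcal R}}\,\varphi\ \ge\ 0.9\,\big(E_{\rm planted}\,\varphi-0.02\big).$$

**Proof.** Call $(R,\omega)$ *good* if $\Lambda_I(R,\omega)\le M$ for all $I$ of size $k$. By Markov's inequality and a union bound, this has probability at least $0.99$. Define
$$\mu(\omega)=\frac1N\sum_{\nu=1}^N\Pr(\omega\mid R^\nu)\,\mathbf 1\{(R^\nu,\omega)\text{ is good}\},\qquad\bar\mu=E_{\mathcal R}\,\mu,\qquad\rho=\frac{\mu-\bar\mu}{P^n}.$$
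Note that $\bar\mu\le P^n$.

For any $I\subset[n]$, let $\rho_I$ be the conditional expectation of $\rho$ given $\omega_I$ under $P^n$. If $|I|=k$, each value of $\rho_I$ is an average of $N$ independent variables in $[0,M]$, minus its mean. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all these values are at most $\delta$ in absolute value. Call such a list *balanced*. For a balanced list, the tower property gives $|\rho_I|\le\delta$ for all $|I|\le k$.

The part of degree at most $k$ in the Hoeffding (Efron–Stein) decomposition of $\rho$ is
$$\rho^{\le k}=\sum_{|I|\le k}\ \sum_{I'\subset I}(-1)^{|I\setminus I'|}\rho_{I'} .$$
The remainder $\rho-\rho^{\le k}$ has conditional expectation zero given any $k$ coordinates. The double sum has at most $(3n)^k$ terms, so $|\rho^{\le k}|\le1/9$ for a balanced list. For such a list, set
$$Q_{\mathcal R}=\big(1+0.9(\rho-\rho^{\le k})\big)P^n=0.9\,\mu+0.9\,(P^n-\bar\mu)+(0.1-0.9\rho^{\le k})P^n .$$
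The first expression shows that every marginal on $k$ coordinates is exactly $P^k$. The second shows that $Q_{\mathcal R}\ge0.9\mu\ge0$. For the other lists, set $Q_{\mathcal R}=P^n$.

Finally, $\mu$ is the planted law of $\omega$ given $\mathcal R$, restricted to the event that $(R^{\nu^*},\omega)$ is good. Discarding unbalanced lists and pairs that are not good lowers $E_{\rm planted}\,\varphi$ by at most $0.02$. ∎

**Proof of Proposition 10.** We may assume that $L$ is finite, since for $L=\infty$ we can use the construction with $L=\sqrt m$. Put
$$D=\lceil C_1mk\log n\rceil,\qquad\kappa=\sqrt{m/n},\qquad\tau=\tfrac18\sqrt{D/m}.$$
Then $D\le d$ and $D\le2n\log n$. We work in $\mathbb R^D$, ignore the other coordinates, and let $\mathcal W$ be the unit ball.

*The loss.* A data point is a pair $z=(x,A)$, where $x\in\{\pm1\}^D$ and $A$ is a finite subset of $\mathbb R^D$. Let $\mathcal K_A=\{w:\langle v,w\rangle\le\tau\text{ for all }v\in A\}$ and
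$$f(w;z)=-\frac{\langle x,w\rangle}{2\sqrt D}+\phi\big(\mathrm{dist}(w,\mathcal K_A)\big),\qquad\phi(t)=\begin{cases}Lt^2/2,&t\le\frac1{2L},\\[2pt] \frac t2-\frac1{8L},&t>\frac1{2L}.\end{cases}$$
We call the second term the *penalty*. It equals the Moreau envelope $\min_v\{\frac12\mathrm{dist}(v,\mathcal K_A)+\frac L2\|w-v\|^2\}$, so it is convex, $\frac12$-Lipschitz and $L$-smooth. Hence Assumption 1 holds. Note also that $\phi(t)\ge\min\{Lt^2/2,\,t/4\}$.

*The seeds.* Fix $g\in\mathbb R^D$ for the moment. Let $\gamma_1,\dots,\gamma_n$ be standard Gaussian vectors and let $s_1,\dots,s_n$ be uniform labels in $[2n]$, all independent. Define
$$y_i=\kappa g+\gamma_i,\qquad\omega_i=(\mathrm{sign}(y_i),s_i),\qquad u=\frac1{\sqrt n}\sum_i\gamma_i,\qquad R=(u,s_1,\dots,s_n).$$
The $\omega_i$ are independent, with a common law $P$ of full support on $\Omega=\{\pm1\}^D\times[2n]$. The law of the seed $R$ does not depend on $g$.

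We check the hypothesis of Lemma 11. The quantity $E\Lambda_I$ is one plus the $\chi^2$-divergence of the law of $(R,\omega_I)$ from the product of its marginals. It is multiplicative over independent components, and it cannot decrease if $\mathrm{sign}(y_i)$ is replaced by $y_i$. The labels contribute a factor $(2n)^k$.

The conditional law of $u$ given $(y_i)_{i\in I}$ depends only on $k^{-1/2}\sum_{i\in I}\gamma_i$, whose correlation with $u$ is $\sqrt{k/n}$ in each coordinate. A standard Gaussian pair with correlation $r$ contributes a factor $1/(1-r^2)$. Since $k\le n/2$,
$$E\Lambda_I\le(2n)^k(1-k/n)^{-D}\le(2n)^ke^{2Dk/n}\le n^{6k}.$$
Lemma 11 thus applies, for every $g$, with a common list size $N\le n^{C_2k}$. Here $C_2$ is an absolute constant that does not depend on $C_1$.

*The distributions.* Given a list with seeds $R^\nu=(u^\nu,s^\nu_1,\dots,s^\nu_n)$, define
$$A(s)=\big\{u^\nu:\ s\notin\{s_1^\nu,\dots,s_n^\nu\}\big\}.$$
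Let $\mathcal D$ be the image of $P$ under the map $(x,s)\mapsto(x,A(s))$. Applying this map to each coordinate turns $\omega$ into a sample $S$. If $\omega\sim Q_{\mathcal R}$, then $S$ is a $k$-wise independent sample from $\mathcal D$.

A coordinate of $\mathrm{sign}(y_i)$ has mean $\sqrt{2/\pi}\int_0^{\kappa g_j}e^{-t^2/2}dt$. The population risk is therefore
$$F(w)=-\beta\,\frac{\langle g+e,w\rangle}{\sqrt D}+E_s\,\phi\big(\mathrm{dist}(w,\mathcal K_{A(s)})\big),\qquad\beta=\frac\kappa{\sqrt{2\pi}}, \tag{7}$$
where the vector $e=e(g)$ satisfies $|e_j|\le\kappa^2|g_j|^3/6$.

*What the learner sees.* Now draw $g$ as a standard Gaussian vector, run the planted experiment, and give $S$ to the learner. Write $u$, $y_i$ and $s_i$ for the variables attached to the selected seed. Every label in the sample belongs to that seed, so the seed contributes nothing to any of the observed sets $A(s_i)$. This has two consequences.

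First, let $\mathcal D^-$ be defined like $\mathcal D$, but with the selected seed deleted from the list. Conditionally on $g$, $\nu^*$ and the other seeds, $S$ is an *independent* sample from $\mathcal D^-$. The risk $F^-$ of $\mathcal D^-$ has the same linear part as Eq. (7), and a nonnegative penalty that is no larger. By hypothesis, with probability at least $2/3$,
$$F^-(\widehat w)-\min_{\mathcal W}F^-\le\kappa/15<0.2\beta. \tag{8}$$

Second, consider the standard Gaussian vector
$$\zeta=\frac{\sqrt m\,u-g}{\sqrt{m+1}} .$$
Its covariance with each $y_i$ is proportional to $\sqrt{m/n}-\kappa=0$. Thus $\zeta$ is jointly independent of the $y_i$, the labels, the other seeds and the learner's randomness. In particular, it is independent of $\widehat w$.

*Typical events.* Let $w^\circ=g/\|g\|$. If $C_1$ is large enough, then $\tau\ge5$ and each of the following events has probability at least $0.99$.

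1. Both $\|g\|$ and $\|u\|$ lie in $[0.9\sqrt D,1.1\sqrt D]$. This follows from Chebyshev's inequality, since $D\ge C_1$.
2. $\|e\|\le0.1\sqrt D$. Indeed, $E\|e\|^2\le15\kappa^4D/36\le D/C_1^2$.
3. $\langle u^\nu,w^\circ\rangle\le\tau$ for all $\nu\le N$. These inner products are standard Gaussian, so the event fails with probability at most $Ne^{-\tau^2/2}\le n^{(C_2-C_1/128)k}$.
4. $\langle\zeta,\widehat w\rangle\ge-3$. This holds because $\zeta$ is independent of $\widehat w$ and $\|\widehat w\|\le1$.

*The excess risk.* Suppose that Eq. (8) and all four events hold. By event 3, the point $w^\circ$ pays no penalty. Events 1 and 2 then give
$$F(w^\circ)=F^-(w^\circ)\le-0.8\beta .$$
If $\langle g,\widehat w\rangle\le\sqrt D/2$, we would have $F^-(\widehat w)\ge-0.6\beta$, contradicting Eq. (8). So $\langle g,\widehat w\rangle>\sqrt D/2$, and therefore
$$\langle u,\widehat w\rangle=\frac{\langle g,\widehat w\rangle}{\sqrt m}+\sqrt{1+\tfrac1m}\,\langle\zeta,\widehat w\rangle\ge4\tau-3\sqrt2\ge3\tau .$$

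A fresh label $s$ avoids $\{s_1,\dots,s_n\}$ with probability at least $1/2$. In that case $u\in A(s)$, and
$$\mathrm{dist}(\widehat w,\mathcal K_{A(s)})\ge\frac{2\tau}{\|u\|}\ge\frac1{5\sqrt m}.$$
The linear part of $F(\widehat w)$ is at least $-1.2\beta$. Hence
$$\mathcal E(\widehat w)\ge F(\widehat w)-F(w^\circ)\ge\frac12\phi\Big(\frac1{5\sqrt m}\Big)-0.4\beta,$$
which implies Eq. (6).

We have shown that Eq. (6) holds with probability at least $2/3-0.04$ in the planted experiment. For each $g$, apply Lemma 11 with $\varphi(\mathcal R,\omega)$ equal to the probability of Eq. (6) over the learner's randomness, and then average over $g$. When $\omega\sim Q_{\mathcal R}$, Eq. (6) holds with probability at least $0.9\,(2/3-0.06)>1/2$ on average over $(g,\mathcal R)$. Some fixed pair $(g,\mathcal R)$ therefore gives the required sample. ∎

**Proof of the lower bound in Theorem 2.** We first recall why $\epsilon^*\gtrsim1/\sqrt n$, even for independent data. On the unit ball, take $f(w;z)=-zw_1$, where $z\in\{\pm1\}$ has mean $\pm b$ and $b=1/(5\sqrt n)$. The two laws of the sample have divergence at most $3nb^2$, so their total variation distance is below $1/4$. Under one of them, with probability at least $3/8$, the first coordinate of the output is zero or has the wrong sign. The excess risk is then at least $b$.

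Now let $\psi=\Psi(d/\log n)$ and $m=n\psi^2/C_1$. If $m<1$, then $\psi\lesssim1/\sqrt n$ and we are done. Otherwise, the last two entries of $\Psi$ give the two hypotheses of Proposition 10. The first two entries give
$$\min\Big\{\frac1{\sqrt m},\frac Lm\Big\}\ge C_1\sqrt{\frac mn}.$$
Since $C_1\ge200$, the right side of Eq. (6) is at least $\sqrt{m/n}$. Independent samples are also $k$-wise independent, so no learner achieves $\frac1{15}\sqrt{m/n}=\psi/(15\sqrt{C_1})$. ∎

## 5. Conclusion

We have characterized the excess risk of convex learning from $k$-wise independent data. Mean estimation and convex learning share the same rate on independent samples, but they need very different amounts of independence to attain it. Pairs are enough for the first, while the second needs order about $\min\{d,n\}$. Comparing gradient descent with an inexact run still gives the optimal dimension-free rates under pairwise independence. Noise and subsampling then give the dependence on the dimension.

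Two questions remain. Our bounds differ by a factor $\sqrt{\log n}$ in the term $\sqrt{d/(kn)}$, and we do not know which side is tight. We have also worked at constant confidence, and the optimal dependence on a small failure probability is open.
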